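\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bC}{\mathbf C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\Toep}{\operatorname{Toep}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\cA}{\mathcal A}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\Alph{lemma}}

\title{Optimal Portmanteau Tests for Many Selected Lags in the Presence of Arbitrary Autocorrelation at the Other Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Portmanteau tests for seasonal and multi-seasonal models address the hypothesis that the autocorrelations vanish on a chosen set of $k$ lags, but they are calibrated as if all autocorrelations vanished. When the other lags are correlated, their level can tend to one. We construct a critical value for the generalized Ljung--Box statistic that controls the asymptotic level uniformly over all square-summable filters of a weakly dependent white noise. Nothing is assumed about memory, smoothness of the spectrum, or the number and length of the periods, and the tested lags may be proportional to the sample size $n$. The main tool is a bandwidth-free estimator of the finite-sample Bartlett matrix that is root-$n$ consistent without smoothness. If $k\to\infty$ and $k/n\to0$, the level is asymptotically exact for all bounded spectra, and the power attains the sharp minimax bound around every continuous positive null spectrum. These two conditions on $k$ are necessary and sufficient for the existence of a uniformly valid test that is equivalent to the Ljung--Box test at white noise.
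\end{abstract}

\section{Introduction}

A portmanteau test pools the sample autocorrelations of a series, usually the residuals of a fitted model, over several lags. Let $X_1,\dots,X_n$ come from a zero-mean stationary process with autocovariances $\gamma_h$ and autocorrelations $\rho_h$. For a set $L$ of $k$ positive lags, the hypothesis is
\begin{equation}\label{H0}
H_0:\quad \rho_l=0\quad\text{for all } l\in L,
\end{equation}
and the generalized Ljung--Box (G-LB) statistic is
\[
Q_{LB}=n(n+2)\sum_{l\in L}\frac{\hat\rho_l^2}{n-l},\qquad
\hat\rho_l=\sum_{t=1}^{n-l}X_tX_{t+l}\Big/\sum_{t=1}^nX_t^2 .
\]
Grigoletto and Lisi (2026) use it to check multi-seasonal ARMA (mSARMA) models, with $L$ made of short lags and multiples of several periods.

Hypothesis \eqref{H0} says nothing about the lags outside $L$, whereas the chi-squared calibration requires them to be uncorrelated too. In Table~1 of that paper, seasonal tests of nominal level $5\%$ reject a true or nearly true hypothesis in $12\%$ to $36\%$ of the samples, because some short-term correlation is left. Grigoletto and Lisi respond by merging the short and seasonal lags into one set. This gives a test of whiteness. It does not tell which component of the model has failed, and it leaves \eqref{H0} without a valid test.

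Multiple seasonality makes such a test hard to build. Their traffic series covers eight weekly cycles, and they test lags up to $840$ with $1344$ observations. Correlation at such lags makes the spectrum oscillate on the scale of the Fourier frequencies, where methods based on smoothing or on short blocks cannot see it. We obtain three results.
\begin{enumerate}
\item The finite-sample Bartlett covariances of the sample autocovariances can be estimated at rate $n^{-1/2}$, with no bandwidth and no smoothness (Theorem~\ref{t1}).
\item The G-LB statistic can be calibrated so that its asymptotic level is at most $\alpha$, uniformly over the autocorrelations outside $L$. If $k\to\infty$ and $k=o(n)$, the limiting level is exactly $\alpha$ for all bounded spectra, and in particular on the whole hypothesis of no seasonal autocorrelation (Theorem~\ref{t2} and Corollary~\ref{c1}).
\item In this range of $k$, the test is asymptotically minimax with the exact constant, even among tests that know the null spectrum (Theorem~\ref{t3}). Outside this range, no uniformly valid test is equivalent to G-LB at white noise (Theorem~\ref{t4}).
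\end{enumerate}
Section 2 reviews earlier work. Section 3 defines the test and studies its level, Section 4 studies its power and the choice of $k$, and Section 5 concludes. The proofs are in two appendices.

\section{Literature review}

\subsection{Portmanteau tests for white noise residuals}

The statistic goes back to Box and Pierce (1970) and Ljung and Box (1978). McLeod (1978) treated seasonal models, and Grigoletto and Lisi (2026) treated several periods and general lag sets. Boubacar Ma\"inassara and Ilmi Amir (2019) allow seasonal models with dependent errors. Hong (1996) lets the number of lags grow, and Shao (2011) shows that the fourth cumulants of a dependent white noise then drop out of the limit. In all these works the errors are uncorrelated at every lag under the null.

\subsection{Inference on the autocorrelations of a correlated series}

For a fixed number of lags, one can estimate the formula of Bartlett (1946), or its non-Gaussian version, with a lag window (M\'elard and Roy, 1987; Lobato et al., 2002; Hassler et al., 2025). One can also resample blocks (Romano and Thombs, 1996) or self-normalize (Shao, 2010). Zhang et al.\ (2021) give a bootstrap for the maximum over many lags. These methods are justified under short-range dependence.

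The closest result to ours is due to Xiao and Wu (2014; Theorem 4 of the preprint). They prove that the sum of squared deviations of the first $k$ sample autocovariances of a correlated process is asymptotically normal. Their process is fixed, its physical dependence coefficients satisfy $\sum_jj^6\delta_8(j)<\infty$, and $k=O(n^\beta)$ with $\beta<1$. Here the filter is unrestricted, the lags need not be consecutive, and the calibration is computed from the data and is uniformly valid. Such uniformity is known to fail for long-run variance estimators and for the usual robust tests on a mean (P\"otscher, 2002; Preinerstorfer and P\"otscher, 2016).

Several ideas below are borrowed. Half the integrated squared periodogram is a classical estimator of the integrated squared spectrum of a regular process (Milh\o j, 1981; Deo and Chen, 2000), and our estimator starts from it. The limit theorem uses the diagram formula of Giraitis and Surgailis (1986), with contraction and influence bounds in the manner of Nualart and Peccati (2005) and Nourdin et al.\ (2010). The lower bounds use random-sign mixtures, as in Ermakov (1994) and Ingster and Suslina (2003).

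\section{Robust generalized portmanteau tests}

The process and the lag set may change with $n$, and only the constants in the two assumptions are fixed. Every limit statement is therefore uniform.

\begin{assumption}\label{a1}
$X_t=\sum_{j\in\mathbb Z}\psi_j\varepsilon_{t-j}$ with $0<\sum_j\psi_j^2<\infty$. The $\varepsilon_t$ are strictly stationary and uncorrelated, with mean zero and variance one, and
\[
\sum_{h_2,\dots,h_r}|\cum(\varepsilon_0,\varepsilon_{h_2},\dots,\varepsilon_{h_r})|\le K_r<\infty\qquad(r\ge3).
\]
Moreover $\max L\le(1-\delta)n$ for a fixed $\delta>0$.
\end{assumption}

The cumulant condition concerns the innovations only, so $X_t$ may have any spectral density. For i.i.d.\ innovations a bound on the eighth moment is enough (see the end of Appendix A). The second assumption allows the test to be applied to residuals.

\begin{assumption}\label{a2}
The test is computed from $\hat X_t=X_t+\sum_{i=1}^\eta b_i\,g_i(B)X_t+R_t$, $1\le t\le n$. Here $B$ is the lag operator, $\eta$ is fixed, the $g_i$ are non-random filters with bounded $\ell^1$ norms, $b_i=O_P(n^{-1/2})$, and $\sum_tR_t^2=O_P(\gamma_0/n)$.
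\end{assumption}

The test will be scale invariant, so we normalize $\gamma_0=1$. Integrals are over $[-\pi,\pi]$ with respect to $d\omega/2\pi$, and $f(\omega)=|\sum_j\psi_j\ee^{\ii j\omega}|^2$. Let $\Sigma$ be the covariance matrix of $(X_1,\dots,X_n)$ and put
\[
m_p=n^{-1}\tr\Sigma^p\qquad(p=2,4).
\]
Then $m_p\le\int f^p$, by Lemma~\ref{lA}. We work with
\[
U_l=(n-l)^{-1/2}\sum_{t=1}^{n-l}X_tX_{t+l},\qquad Q=\sum_{l\in L}U_l^2=\frac{n}{n+2}\,\hat\gamma_0^2\,Q_{LB},
\]
where $\hat\gamma_0=n^{-1}\sum_tX_t^2$. Let $\bC=(C_{ll'})$ be the covariance matrix that $U=(U_l)_{l\in L}$ would have if the process were Gaussian:
\[
\sqrt{(n-l)(n-l')}\;C_{ll'}=\sum_{t=1}^{n-l}\sum_{s=1}^{n-l'}(\gamma_{t-s}\gamma_{t-s+l-l'}+\gamma_{t-s+l}\gamma_{t-s-l'}).
\]
Write $\Lambda_r(u)=(r-|u|)_+$. For $r\ge0$ and $w\in\{0,\frac12,1,\dots\}$ with $r+w\le n$, define
\[
T(r,w)=\sum_{u\in\mathbb Z+w}\Lambda_r(u)\,G(u),\qquad G(u)=\gamma_{u-w}\gamma_{u+w}.
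\]
Let $w_\pm=|l\pm l'|/2$. The number of pairs $(t,s)$ with $t-s+(l-l')/2=u$ is $\Lambda_{n-w_+}(u)-\Lambda_{w_-}(u)$. Hence
\begin{equation}\label{CT}
C_{ll'}=\frac{T(n-w_+,w_+)+T(n-w_+,w_-)-T(w_-,w_+)-T(w_-,w_-)}{\sqrt{(n-l)(n-l')}} .
\end{equation}

Substituting sample autocovariances in $T$ gives a bias as large as $T$ itself, and truncating the sum discards the long periods. We proceed differently. Fix $w$ and, for integers $s\ge1$ and $v\ge0$, set
\[
\Pi(s,v)=\sum_{\substack{1\le a,b,c,d\le s\\ a+b=c+d}}X_{a+\lfloor w\rfloor}\,X_{b+v+\lceil w\rceil}\,X_c\,X_{d+v}.
\]
Its mean is close to $\sum_u\{\Lambda_s(u-v)^2+\Lambda_s(u)^2\}G(u)$. Thus sums of $G$ against \emph{squared} triangles can be estimated. Triangles are recovered from the elementary identities
\begin{align}
4s\Lambda_s(u)&=\Lambda_{2s}(u)^2-\Lambda_s(u-s)^2-\Lambda_s(u+s)^2,\label{id1}\\
\Lambda_{2s}(u)&=\Lambda_s(u-s)+2\Lambda_s(u)+\Lambda_s(u+s).\label{id2}
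\end{align}
Identity \eqref{id1} needs twice the width of the triangle, which the sample may not provide. We therefore first use \eqref{id2} to split $\Lambda_r$ into triangles that shrink towards its ends. For real $s\ge1$ and $v$, let
\begin{align*}
H(s,v)&=\Pi(\lfloor s\rfloor,\lfloor|v|\rfloor)-\tfrac12\Pi(\lfloor s\rfloor,0),\\
V(s,v)&=\{H(2s,v)-H(s,v-s)-H(s,v+s)\}/(4s).
\end{align*}
With $s_j=2^{-j}r$, and omitting all terms with $s_j<1$, define
\begin{equation}\label{That}
\hat T(r,w)=2V(s_1,0)+\sum_{j\ge2}\{4V(s_j,r-2s_j)+2V(s_j,r-3s_j)\}.
\end{equation}
Every $V(s,v)$ here has $2s+|v|\le r$, so only $X_1,\dots,X_n$ are used. Let $\hat\bC$ be \eqref{CT} with $\hat T$ in place of $T$. With the fast Fourier transform, each entry costs $O(n\log n)$ operations.

\begin{theorem}\label{t1}
Under Assumption~\ref{a1}, for all $n$ and all $l,l'\in L$,
\[
E(\hat C_{ll'}-C_{ll'})^2\le c\,m_4/n,
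\]
where $c$ depends only on $\delta$ and $K_3,\dots,K_8$.
\end{theorem}

Fix $\alpha\in(0,1)$. Let $\hat q$ be the $(1-\alpha)$-quantile, given the data, of $Z^T\hat\bC Z$, where $Z\sim\mathcal N(0,\mathbf I_k)$ is independent of the data. The matrix $\hat\bC$ is symmetric and need not be positive semidefinite. The accuracy of this calibration is governed by
\[
\sigma_n=(\tr\bC^2)^{1/2}\qquad\text{and}\qquad e_n=m_2+k\sqrt{m_4/n},
\]
the first being the scale of the fluctuations of $Q$ and the second the scale of the errors. If the spectrum has high peaks, $e_n$ need not be smaller than $\sigma_n$. However, such peaks show up in the periodogram $I(\omega)=n^{-1}|\sum_tX_t\ee^{\ii t\omega}|^2$. Put
\[
\hat m_p=\int I^p,\qquad \hat e_n=\hat m_2+k\sqrt{\hat m_4/n}.
\]
Given a number $\lambda_n\ge0$, the \emph{robust G-LB test} rejects $H_0$ when
\begin{equation}\label{test}
Q>\hat q+\lambda_n\hat e_n ,
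\end{equation}
with all three statistics computed from $\hat X_t$. Write $\nu_n=\min(k,n/k)$.

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1} and~\ref{a2} and $H_0$ hold.
\begin{itemize}
\item[(a)] If $\lambda_n\to\infty$, the rejection probability of \eqref{test} is at most $\alpha+o(1)$.
\item[(b)] If $(1+\lambda_n^2)\,m_4=o(\nu_n)$, it tends to $\alpha$.
\end{itemize}
\end{theorem}

Part (a) places no condition on the filter or on $k$. When $\nu_n\to\infty$, the default choice $\lambda_n=\nu_n^{1/4}$ satisfies (a). It also satisfies (b) whenever $\int f^4$ is bounded, however rough $f$ is.

\subsection{Tests for multi-seasonal and mixed residual autocorrelation}

Consider an mSARMA model of fixed orders for a series $Y_t$, with periods $S_1<\dots<S_{n_s}$ and residual filter
\[
h_\beta(B)=\frac{\phi(B)\prod_i\Phi_i(B^{S_i})}{\theta(B)\prod_i\Theta_i(B^{S_i})} .
\]
The model need not be correct, and the periods may grow with $n$. Suppose that $\hat\beta=\beta_*+O_P(n^{-1/2})$ for a fixed $\beta_*$ at which every factor has its roots outside the unit circle, and let $X_t=h_{\beta_*}(B)Y_t$. The residuals then satisfy Assumption~\ref{a2}, provided that an initial stretch is discarded (Appendix A). For an autoregression this stretch is the degree of $h_\beta$. In general, $S_{n_s}\log^2n$ values suffice.

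\begin{corollary}\label{c1}
Let Assumptions~\ref{a1} and~\ref{a2} hold and let $S_1$ be bounded. Suppose that $\rho_l=0$ at every positive multiple of $S_1,\dots,S_{n_s}$, and let $L$ be any set of such multiples with $\nu_n\to\infty$. Then the rejection probability of \eqref{test}, with $\lambda_n=0$ or $\lambda_n=\nu_n^{1/4}$, tends to $\alpha$ whatever the other autocorrelations are.
\end{corollary}

Indeed, the series splits into $S_1$ subseries, each of them white. Hence the eigenvalues of $\Sigma$ are at most $S_1$, so that $m_4\le S_1^3$ and Theorem~\ref{t2}(b) applies.

Theorem~\ref{t2}(a) also allows the failing component to be identified. Apply \eqref{test} at level $\alpha/(n_s+1)$ to the short lags and to the multiples of each period. The probability of any false rejection is then at most $\alpha+o(1)$, no matter which of the other hypotheses are false.

As an example, let $X_t=0.8X_{t-S}+\varepsilon_t$ be Gaussian, observed for eight cycles ($n=8S$), and let $L=\{1,\dots,k\}$ with $\nu_n\to\infty$. For large $n$, $H_0$ is true and $\bC$ is diagonal. After normalization, its diagonal entries tend to
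\[
\sum_{|j|<8}(1-|j|/8)\,0.64^{|j|}\approx3.36 .
\]
The chi-squared calibration uses the value $1$ and rejects with probability tending to one. Short blocks cannot reveal the error, because any $S$ consecutive observations are i.i.d. Bartlett's limiting formula gives $4.56$, which is also wrong. Since $f$ is bounded, $\hat\bC$ finds the right value and the level of \eqref{test} tends to $\alpha$.

\section{Power and choice of the number of lags}

Let $F$ be the standard normal distribution function, let $z_\alpha=F^{-1}(1-\alpha)$, and put
\[
D_n=\sum_{l\in L}(n-l)\rho_l^2,\qquad \Delta_n=\frac{D_n}{\sqrt2\,\sigma_n}.
\]

\begin{theorem}\label{t3}
Let Assumptions~\ref{a1} and~\ref{a2} hold.
\begin{itemize}
\item[(a)] The power of \eqref{test} tends to one if $D_n/\{\sigma_n+(1+\lambda_n)e_n\}\to\infty$.
\item[(b)] If $f$ is uniformly bounded, $\nu_n\to\infty$ and $\lambda_n=\nu_n^{1/4}$, then $\sigma_n\asymp\sqrt k$ and the power is $F(\Delta_n-z_\alpha)+o(1)$.
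\item[(c)] Let $\nu_n\to\infty$ and $\Delta>0$. Let $f_0$ be a fixed continuous positive spectral density satisfying $H_0$ for every $n$. Consider any tests based on $X_1,\dots,X_n$ that reject with probability at most $\alpha+o(1)$ under the Gaussian process with density $f_0$. Then there are Gaussian processes, with $f\to f_0$ uniformly and $\Delta_n\to\Delta$, at which their power is at most $F(\Delta-z_\alpha)+o(1)$.
\end{itemize}
\end{theorem}

By (b) and (c), knowledge of the null autocorrelations outside $L$ would not improve the minimax power. The last theorem shows that the range $\nu_n\to\infty$ is a feature of the problem and not of our construction.

Call a sequence of tests $\varphi_n(X_1,\dots,X_n)\in[0,1]$ \emph{uniformly valid} if $\limsup E\varphi_n\le\alpha$ along every sequence of processes satisfying Assumption~\ref{a1} and $H_0$, for every choice of the constants $K_r$. Let $\varphi_n^{LB}$ be the test based on $Q_{LB}$ that has exact level $\alpha$ under Gaussian white noise. Call $\varphi_n$ \emph{equivalent to G-LB} if $E|\varphi_n-\varphi_n^{LB}|\to0$ under Gaussian white noise. The two tests then have the same asymptotic power against all contiguous alternatives.

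\begin{theorem}\label{t4}
For any sequence of lag sets with $\max L\le(1-\delta)n$, a uniformly valid test equivalent to G-LB exists if and only if $k\to\infty$ and $k/n\to0$. In that case \eqref{test} with $\lambda_n=\nu_n^{1/4}$ is such a test.
\end{theorem}

The two obstructions are different. With few lags, fourth cumulants that are too small to detect change the law of $Q$. With $k$ of order $n$, undetectable autocorrelations outside $L$ shift its mean.

\section{Concluding remarks}

The hypothesis that a series is uncorrelated at selected lags can be tested without restricting the other lags. When $1\ll k\ll n$ this costs no asymptotic power, so short-term and seasonal components can be checked separately with a controlled overall level.

The results on level and power are asymptotic, and we have not studied them by simulation. The margin $\lambda_n\hat e_n$ can make the test conservative in moderate samples. It may be multiplied by any positive constant without affecting the theorems, and it may be dropped in the setting of Theorem~\ref{t2}(b). We have assumed a zero mean and, for residuals, a root-$n$ consistent estimator. Long periods are unrestricted in the process and in fitted autoregressive factors. The start-up effect of a fitted moving average factor whose period is proportional to the length of the record is not covered.

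\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bartlett, M.S. (1946). On the theoretical specification and sampling properties of autocorrelated time-series. \emph{J. R. Stat. Soc. Suppl.} 8, 27--41.
\item Boubacar Ma\"inassara, Y. and Ilmi Amir, A. (2019). Distribution of residual autocorrelations for multiplicative seasonal ARMA models with uncorrelated but non-independent error terms. arXiv:1902.03000.
\item Box, G.E.P. and Pierce, D.A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \emph{J. Amer. Statist. Assoc.} 65, 1509--1526.
\item Deo, R.S. and Chen, W.W. (2000). On the integral of the squared periodogram. \emph{Stochastic Process. Appl.} 85, 159--176.
\item Ermakov, M.S. (1994). A minimax test for hypotheses on a spectral density. \emph{J. Math. Sci.} 68, 475--483.
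\item Giraitis, L. and Surgailis, D. (1986). Multivariate Appell polynomials and the central limit theorem. In \emph{Dependence in Probability and Statistics}, 21--71. Birkh\"auser.
\item Grigoletto, M. and Lisi, F. (2026). Portmanteau goodness-of-fit tests in the presence of simple, mixed, and multiple seasonal autocorrelation. arXiv:2609.32381.
\item Hassler, U., Pohle, M.-O. and Zahn, T. (2025). Simultaneous inference bands for autocorrelations. arXiv:2503.18560.
\item Hong, Y. (1996). Consistent testing for serial correlation of unknown form. \emph{Econometrica} 64, 837--864.
\item Ingster, Yu.I. and Suslina, I.A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Ljung, G.M. and Box, G.E.P. (1978). On a measure of lack of fit in time series models. \emph{Biometrika} 65, 297--303.
\item Lobato, I.N., Nankervis, J.C. and Savin, N.E. (2002). Testing for zero autocorrelation in the presence of statistical dependence. \emph{Econometric Theory} 18, 730--743.
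\item McLeod, A.I. (1978). On the distribution of residual autocorrelations in Box--Jenkins models. \emph{J. R. Stat. Soc. B} 40, 296--302.
\item M\'elard, G. and Roy, R. (1987). On confidence intervals and tests for autocorrelations. \emph{Comput. Statist. Data Anal.} 5, 31--44.
\item Milh\o j, A. (1981). A test of fit in time series models. \emph{Biometrika} 68, 177--187.
\item Nourdin, I., Peccati, G. and Reinert, G. (2010). Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. \emph{Ann. Probab.} 38, 1947--1985.
\item Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33, 177--193.
\item P\"otscher, B.M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. \emph{Econometrica} 70, 1035--1065.
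\item Preinerstorfer, D. and P\"otscher, B.M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory} 32, 261--358.
\item Romano, J.P. and Thombs, L.A. (1996). Inference for autocorrelations under weak assumptions. \emph{J. Amer. Statist. Assoc.} 91, 590--600.
\item Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. \emph{J. R. Stat. Soc. B} 72, 343--366.
\item Shao, X. (2011). Testing for white noise under unknown dependence and its applications to diagnostic checking for time series models. \emph{Econometric Theory} 27, 312--343.
\item Xiao, H. and Wu, W.B. (2014). Portmanteau test and simultaneous inference for serial covariances. \emph{Statist. Sinica} 24, 577--599. Preprint version: arXiv:1105.3423.
\item Zhang, Y., Paparoditis, E. and Politis, D.N. (2021). Simultaneous statistical inference for second order parameters of time series under weak conditions. arXiv:2110.14067.
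\end{list}
\end{small}

\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or array, $\|\cdot\|_\op$ for the operator norm, and $\|M\|_{(4)}=\{\tr(M^*M)^2\}^{1/4}$ for the Schatten norm of order four. Constants in $\lesssim$ depend only on $\alpha$, on the constants in the assumptions, and on the order of the moment considered. For fixed $n$ all the moment bounds are continuous in $\psi\in\ell^2$, so in proving them we take $\psi$ finitely supported.

Let $\Sigma_s$ be the covariance matrix of $s$ consecutive observations, $\mathcal F_s$ the Fej\'er kernel, and $\Toep(g)$ the $n\times n$ Toeplitz matrix with symbol $g$. A \emph{block transform} is
\[
J_s(\omega)=s^{-1/2}\sum_{t=1}^sX_{x+t}\ee^{\ii t\omega},\qquad\text{and}\qquad f_s=E|J_s|^2=\mathcal F_s*f
\]
does not depend on $x$.

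\begin{lemma}\label{lA}
Let $p\in\{2,4\}$ and $1\le s\le n$.
\begin{itemize}
\item[(i)] $1\le m_2\le\sqrt{m_4}$ and $s\le\tr\Sigma_s^p\le2sm_p$. For every $x$, $\sum_{|h|\le n}\gamma_{x+h}^2\le3m_2$.
\item[(ii)] $s\int f_s^p\le\tr\Sigma_s^p$, $\ \tr\Toep(g)^p\le n\int g^p$ for real $g$, and $m_p\le2^p\int f_n^p$.
\item[(iii)] If $g\ge0$ varies by at most a factor $4$ over distances $1/s$, then $\int gv\lesssim\int g\,(\mathcal F_s*v)$ for all $v\ge0$.
\item[(iv)] $J_s(\omega)=\sum_tc(t)\varepsilon_t$ with $\|c\|^2=f_s(\omega)$ and $\max_t|c(t)|^2\le4\sqrt{f_s(\omega)/s}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The eigenvalues of $\Sigma_s$ have mean one, so Jensen's inequality gives $1\le m_2\le\sqrt{m_4}$ and $s\le\tr\Sigma_s^p$. Restricting $\Sigma$ to disjoint diagonal blocks gives $\lfloor n/s\rfloor\tr\Sigma_s^p\le\tr\Sigma^p$. The cross-covariance matrix of two stretches of length $n$ is $\Sigma^{1/2}O\Sigma^{1/2}$ with $\|O\|_\op\le1$, so $\sum_h\Lambda_n(h)\gamma_{x+h}^2\le nm_2$. Add this for $x-n$, $x$ and $x+n$.

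(ii) The first two bounds are the Berezin--Lieb inequalities. For the first, apply Jensen's inequality to $f_s(\omega)=u_\omega^*\Sigma_su_\omega$, where the unit Fourier vectors satisfy $\int u_\omega u_\omega^*=\mathbf I/s$. For the second, apply it to the eigenvalues $\int g|\hat y_j|^2$, where the transforms of orthonormal eigenvectors satisfy $\sum_j|\hat y_j|^2=n$.

For the third, let $\Omega=(1-|a-b|/n)_{a,b\le n}$, which is positive semidefinite, and let $y=(1,0,\dots,0,1)^T$. Then $\Omega y=(1+1/n)\mathbf 1$, and the Cauchy--Schwarz inequality for $\Omega$ gives $\mathbf 1\mathbf 1^T\preceq2\Omega$. Taking entrywise products with $\Sigma$ yields $\Sigma\preceq2\Toep(f_n)$. Now use the second bound.

(iii) The mass of $\mathcal F_s$ on $[-1/s,1/s]$ is bounded below, so $g\lesssim g*\mathcal F_s$.

(iv) The number $s^{1/2}|c(t)|$ is the modulus of a sum of $\psi_j\ee^{\ii j\omega}$ over a window that moves with $t$. Hence the increments of $|c|$ have Euclidean norm at most $2s^{-1/2}$. Summing the increments of $|c|^2$ gives $\max|c|^2\le4s^{-1/2}\|c\|$.
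\end{proof}

\paragraph{Wick products.}
We use two facts from Giraitis and Surgailis (1986). First,
\begin{equation}\label{wick}
\prod_{i=1}^d\varepsilon_{t_i}=\sum_{D\subset\{1,\dots,d\}}{:}\prod_{i\in D}\varepsilon_{t_i}{:}\;\;E\prod_{i\notin D}\varepsilon_{t_i},
\end{equation}
where non-empty Wick products ${:}\cdots{:}$ have mean zero. Second, arrange the factors of $p\ge2$ Wick products in $p$ rows. Their joint cumulant is the sum, over the partitions that connect all rows and have no block inside a single row, of the product of the cumulants of the blocks.

For an array $\cA$ put $W(\cA)=\sum\cA(t_1,\dots,t_d)\,{:}\varepsilon_{t_1}\cdots\varepsilon_{t_d}{:}$. In a term of $\cum_pW(\cA)$, fix the differences between the indices within each block. By Assumption~\ref{a1}, the total weight of these choices is bounded. What remains is a \emph{network}: a sum, with one index for each block, of a product of $p$ shifted copies of $\cA$, in which every index occurs in at least two copies. An index that occurs twice in a copy restricts that copy to a shifted diagonal.

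Applying the Cauchy--Schwarz inequality to one index at a time bounds a network by the product of the norms of the restricted copies. Therefore $|\cum_pW(\cA)|\lesssim\|\cA\|^p$, and
\begin{equation}\label{hyper}
\|W(\cA)\|_{L^p}\lesssim\|\cA\| .
\end{equation}
For linear forms and $r\ge3$, the same reasoning gives
\begin{equation}\label{lin}
|\cum(W(c_1),\dots,W(c_r))|\le K_r\|c_1\|\,\|c_2\|\prod_{i>2}\max_t|c_i(t)| .
\end{equation}

\begin{lemma}\label{lB}
Let $\iota=w-\lfloor w\rfloor$. For integers $1\le s\le n$ and $v\ge0$,
\[
\Big\|\Pi(s,v)-\sum_{i\in\mathbb Z}\Lambda_s(i)^2\{G(i+v+\iota)+G(i+\iota)\}\Big\|_{L^2}\lesssim s^{3/2}\sqrt{m_4}.
\]
\end{lemma}

\begin{proof}
Put $\tau=\|\Sigma_s\|_{(4)}$, so that $s\le\tau^4\le2sm_4$. We show that the error is $O(s\tau^2)$. With $\omega_j=\pi j/s$,
\[
\Pi(s,v)=\frac s2\sum_{j=0}^{2s-1}J_{1j}J_{2j}J_{3j}J_{4j},
\]
where $J_{ij}=W(c_{ij})$ is the transform of the $i$th block, taken at $\omega_j$ for $i=1,2$ and at $-\omega_j$ for $i=3,4$. For each $i$, the Gram matrix of $(c_{ij})_j$ is the same matrix $\Gamma$ or its conjugate. The non-zero eigenvalues of $\Gamma$ are twice those of $\Sigma_s$. Writing $x_j=\Gamma_{jj}=f_s(\omega_j)$, we have
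\begin{equation}\label{gram}
\sum_jx_j^4\le\sum_{j,j'}|\Gamma_{jj'}|^4\le\tr\Gamma^4=16\tau^4 .
\end{equation}

\emph{Step 1 (mean).} In the definition of $\Pi$, the pairing $(a,d)(b,c)$ gives $G(i+v+\iota)$ with $i=d-a=b-c$, and there are $\Lambda_s(i)^2$ such quadruples. The pairing $(a,c)(b,d)$ gives $G(i+\iota)$ in the same way.

For each value of $a+b$, the pairing $(a,b)(c,d)$ gives a product of two sums of $\gamma_h$, each along a progression of step two with at most $s$ terms. Let $g=\min(s,1/|\sin\omega|)$. By Lemma~\ref{lA}(ii,iii), each sum is in modulus at most
\[
\int gf\lesssim\int gf_s\le\Big(\int g^{4/3}\Big)^{3/4}\Big(\int f_s^4\Big)^{1/4}\lesssim\tau .
\]
So this pairing contributes $O(s\tau^2)$. By \eqref{lin}, Lemma~\ref{lA}(iv) and \eqref{gram}, the fourth cumulants contribute at most a constant times
$s\sum_js^{-1/2}x_j^{3/2}\lesssim s^{9/8}\tau^{3/2}\le s\tau^2$.

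\emph{Step 2 (variance).} By \eqref{wick} and \eqref{hyper}, it suffices to show that for every non-empty $D\subset\{1,2,3,4\}$,
\[
\Big\|\sum_j\kappa_j\bigotimes_{i\in D}c_{ij}\Big\|^2\lesssim\tau^4,\qquad\text{where }\kappa_j=E\prod_{i\notin D}J_{ij}.
\]
For $|D|=4$ this follows from \eqref{gram}. For $|D|=3$ we have $\kappa_j=0$. For $|D|=2$ we have $|\kappa_j|\le x_j$, and the left side is at most
\[
\sum_{j,j'}x_jx_{j'}|\Gamma_{jj'}|^2=\tr\{\operatorname{diag}(x)\Gamma\}^2\le\Big(\sum_jx_j^4\Big)^{1/2}\|\Gamma\|_{(4)}^2\lesssim\tau^4 .
\]
For $|D|=1$, \eqref{lin} gives $|\kappa_j|^2\lesssim s^{-1/2}x_j^{5/2}$. The left side is then at most $\|\Gamma\|_\op\sum_j|\kappa_j|^2\lesssim s^{-1/8}\tau^{7/2}\le\tau^4$.
\end{proof}

\paragraph{Proof of Theorem~\ref{t1}.}
The function $G$ is even, and $\sum_{|u|<r}|G(u)|\le3m_2$ by Lemma~\ref{lA}(i). Let $s\ge1$ and $s+|v|\le r$. By Lemma~\ref{lB}, $H(s,v)$ is within $O(s^{3/2}\sqrt{m_4})$, in $L^2$, of
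\[
\sum_u\Lambda_{\lfloor s\rfloor}(u-\iota-\lfloor|v|\rfloor)^2G(u).
\]
Replacing these weights by $\Lambda_s(u-|v|)^2$ changes each by $O(s)$ and the sum by $O(sm_2)$. By evenness we may then replace $|v|$ by $v$. Thus \eqref{id1} gives, for $2s+|v|\le r$,
\[
\Big\|V(s,v)-\sum_u\Lambda_s(u-v)G(u)\Big\|_{L^2}\lesssim\sqrt{sm_4}.
\]
By \eqref{id2} and evenness, $T(r,w)$ is the sum of $G$ against $2\Lambda_{s_1}(u)+2\Lambda_{s_1}(u-r+s_1)$. Also by \eqref{id2},
\[
\Lambda_{s_{j-1}}(u-r+s_{j-1})=2\Lambda_{s_j}(u-r+2s_j)+\Lambda_{s_j}(u-r+3s_j)+\Lambda_{s_j}(u-r+s_j).
\]
Iterating while $s_j\ge1$ produces the triangles in \eqref{That}. The triangle left over has height below two and contributes $O(m_2)$. Hence $\|\hat T-T\|_{L^2}\lesssim m_2+\sum_j\sqrt{s_jm_4}\lesssim\sqrt{nm_4}$. The denominator in \eqref{CT} is at least $\delta n$, which completes the proof.\qed

\begin{lemma}\label{lC}
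For $p=2,4$, both $\hat m_p/m_p$ and $m_p/\hat m_p$ are $O_P(1)$.
\end{lemma}

\begin{proof}
By \eqref{hyper} and Lemma~\ref{lA}(ii), $E\hat m_p\lesssim\int f_n^p\le m_p$.

For the converse let $A=\{f_n\ge1/2\}$. As $\int f_n^p\ge1$, we have $\int_Af_n^p\ge\frac34\int f_n^p\gtrsim m_p$. For $\omega\in A$, the real or the imaginary part of $J_n(\omega)$ has variance at least $f_n(\omega)/2$. By Lemma~\ref{lA}(iv) and \eqref{lin}, its standardized cumulants of order three or more are $O(n^{-1/4})$. So it is asymptotically normal, uniformly on $A$, and for fixed $x>0$,
\begin{equation}\label{small}
\sup_{\omega\in A}P\{I(\omega)\le xf_n(\omega)\}\le2\sqrt x+o(1).
\end{equation}
By Markov's inequality, the set $\{I\le xf_n\}$ carries more than half of $\int_Af_n^p$ with probability at most $4\sqrt x+o(1)$. Outside that event, $\hat m_p\gtrsim x^pm_p$.
\end{proof}

Write $X=(X_1,\dots,X_n)^T=\Psi\varepsilon$, so that $\Psi\Psi^T=\Sigma$, and write $U_l=X^TA_lX$ with $A_l$ symmetric. The matrices $A_l$ are mutually orthogonal, with $\|A_l\|^2=1/2$ and $\|A_l\|_\op\le(\delta n)^{-1/2}$. Put $M_l=\Psi^TA_l\Psi$ and $\xi=U-EU$. Then
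\[
\xi_l=W(M_l),\qquad C_{ll'}=2\tr(A_l\Sigma A_{l'}\Sigma)=2\tr(M_lM_{l'}).
\]
H\"older's inequality for Schatten norms and \eqref{hyper} give
\begin{equation}\label{M}
\|M_l\|^2\lesssim m_2,\qquad\sum_{l\in L}\|M_l\|_{(4)}^2\lesssim k\sqrt{m_4/n}\le e_n,\qquad E(y^T\xi)^2\lesssim y^T\bC y .
\end{equation}

\begin{lemma}\label{lD}
There is a centred variable $W_n$ with $\|W_n\|_{L^2}\lesssim\sigma_n$ and
\[
\big\|\,\|\xi\|^2-\tr\bC-W_n\big\|_{L^2}\lesssim e_n .
\]
If $e_n\le\sigma_n$, then for every $p\ge2$,
\[
|\cum_p(W_n)-\cum_p(Z^T\bC Z)|\lesssim\sigma_n^p\sqrt{e_n/\sigma_n}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (diagonals).} We first prove a bound that does not grow with $k$:
\begin{equation}\label{diag}
\sup_h\sum_{l\in L}\sum_tM_l(t,t+h)^2\lesssim m_2 .
\end{equation}
The matrix $M_l$ is the symmetrization of $(n-l)^{-1/2}\sum_{a=1}^{n-l}\psi_{a-t}\psi_{a+l-t'}$. On the diagonal $t'=t+h$, the sum is a moving sum of $u_l(j)=\psi_j\psi_{j+l-h}$. By Parseval's identity, the squared norm of that diagonal is at most $(\delta n)^{-1}\int g|\hat u_l|^2$, with $g=\min(n,\pi/|\omega|)^2$. Moreover
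\[
\sum_{l\in\mathbb Z}|\hat u_l(\omega)|^2=\sum_x\gamma_x^2\ee^{\ii x\omega}=(f*f)(\omega),\qquad \mathcal F_n*f*f\le m_2 .
\]
By Lemma~\ref{lA}(iii), $\int g\,(f*f)\lesssim m_2\int g\lesssim nm_2$. This proves \eqref{diag}.

\emph{Step 2 (expansion).} Let $\cA=\sum_lM_l\otimes M_l$ and $v_l=E(\xi_l\varepsilon)$. By \eqref{wick},
\[
\|\xi\|^2=E\|\xi\|^2+W(\cA)+4W\Big(\sum_lM_l^2\Big)+4W\Big(\sum_lM_lv_l\Big).
\]
The difference $E\|\xi\|^2-\tr\bC$ is a combination, with total weight at most $K_4$, of sums over $l$ of inner products of two shifted diagonals of $M_l$. It is $O(m_2)$ by \eqref{diag}. Likewise $v_l$ is a combination of shifted diagonals of $M_l$, with weights that do not depend on $l$ and have total at most $K_3$. So $\sum_l\|v_l\|^2\lesssim m_2$.

By \eqref{M}, $\|\sum_lM_l^2\|\lesssim e_n$ and $\|\sum_lM_lv_l\|^2\le\sum_l\|M_l\|_\op^2\sum_l\|v_l\|^2\lesssim e_n^2$. As $\|\cA\|=\sigma_n/2$, the first claim holds with $W_n=W(\cA)$.

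\emph{Step 3 (two bounds on $\cA$).} Suppose $e_n\le\sigma_n$ and put $\chi=\sqrt{e_n\sigma_n}\ge e_n$. Call the pairs of slots $\{1,2\}$ and $\{3,4\}$ the \emph{halves} of $\cA$.

(I) The restriction of $\cA$ to a shifted diagonal in any two slots has norm $O(\chi)$. If the slots form a half and $d_l$ is the corresponding diagonal of $M_l$, the squared norm is $\frac12\sum C_{ll'}d_l^Td_{l'}\lesssim\sigma_nm_2$, by \eqref{diag}. Otherwise the norm is at most
\[
\sum_l\Big\{\sum_tM_l^2(t,t)\,M_l^2(t+h,t+h)\Big\}^{1/2}\le\sum_l\|M_l^2\|\lesssim e_n .
\]

(II) View $\cA$ as a matrix whose rows are indexed by a non-empty proper set of slots that is not a half. Its operator norm is $O(\chi)$. For one slot against three, the squared norm is $\frac12\|\sum C_{ll'}M_lM_{l'}\|_\op\le\frac12\|\bC\|_\op\sum_l\|M_l\|_\op^2\lesssim\sigma_ne_n$. For two slots from different halves, the matrix is a sum of Kronecker squares, of norm at most $\sum_l\|M_l\|_\op^2\lesssim e_n$.

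\emph{Step 4 (cumulants).} A network in $\cum_pW(\cA)$ is $O(\chi\sigma_n^{p-1})$ in each of the following cases.
\begin{itemize}
\item Some block contains two slots of one row. Use (I).
\item There is no such block, but some block has at least three slots. Fix its index $t$ and apply the Cauchy--Schwarz inequality to the other indices. This leaves a sum over $t$ of a product of at least three norms of slices of $\cA$. One of them is uniformly $O(\chi)$ by (II), and each of the others has $\ell^2$ norm in $t$ at most $\sigma_n$.
\item All blocks are pairs, so that paired indices are equal, and the slots joining some two rows form, in one of them, a non-empty proper set that is not a half. Summing over these indices is a matrix product, whose norm is $O(\chi\sigma_n)$ by (II). Apply the Cauchy--Schwarz inequality to the remaining network.
\item All blocks are pairs, and two rows are joined in all four slots without matching halves to halves. Then $p=2$, and the value is $\sum_{l,l'}\tr(M_lM_{l'}M_lM_{l'})=O(e_n^2)$ by \eqref{M}.
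\end{itemize}
In all remaining partitions, halves are matched with halves. There are $2^{p-1}(p-1)!$ connected matchings of the halves. Each arises from $2^p$ partitions, and each partition has value $\tr(\bC/2)^p$. The total is $2^{p-1}(p-1)!\tr\bC^p=\cum_p(Z^T\bC Z)$.
\end{proof}

\begin{lemma}\label{lE}
Let $f^*$ be a real bounded function with Fourier coefficients $\gamma_h$ for $|h|<n$. Then
\begin{equation}\label{trace}
\Big|\tr\bC-\sum_{l\in L}\sum_h\Big(1-\frac{|h|}{n-l}\Big)_+\gamma_h^2\Big|^2\lesssim k\,\sup_x\int\{f^*(\cdot+x)f^*-1\}^2 .
\end{equation}
Moreover $\sigma_n\ge\sqrt k-O(\sqrt{m_4})$ and $\|\bC\|_\op\le\|\Sigma\|_\op^2$.
\end{lemma}

\begin{proof}
By \eqref{CT}, the difference in \eqref{trace} is the sum over $l\in L$ of
\[
\frac{T(n-l,l)}{n-l}=\int\mathcal F_{n-l}(x)\,\ee^{\ii lx}\Big[\int\ee^{2\ii l\omega}\{f^*(\omega+x)f^*(\omega)-1\}\frac{d\omega}{2\pi}\Big]\frac{dx}{2\pi}.
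\]
All the kernels are bounded by $\min(n,\pi/|x|)^2/(\delta n)$, which has bounded integral. The Cauchy--Schwarz and Bessel inequalities, applied for each $x$, give \eqref{trace}.

Now take $f^*=2f_{2n}-f_n$. Since $\mathcal F_{2n}\le2\mathcal F_n$, we have $|f^*|\le3f_n$, and the right side of \eqref{trace} is $O(km_4)$. Hence $\sqrt k\,\sigma_n\ge\tr\bC\ge k-O(\sqrt{km_4})$. Finally, with $A_y=\sum_ly_lA_l$, we have $y^T\bC y=2\|\Sigma^{1/2}A_y\Sigma^{1/2}\|^2\le\|\Sigma\|_\op^2\|y\|^2$.
\end{proof}

\begin{lemma}\label{lF}
Under Assumption~\ref{a2}, let $\hat\bC$, $\hat e_n$ and $\hat U$ be computed from $\hat X_t$, and put $\hat\xi=\hat U-EU$. Then
\begin{itemize}
\item[(i)] $|\tr(\hat\bC-\bC)|+\|\hat\bC-\bC\|=O_P(e_n)$;
\item[(ii)] $\hat e_n/e_n$ and $e_n/\hat e_n$ are $O_P(1)$;
\item[(iii)] $\|\hat\xi-\xi\|^2=O_P(m_2)$ and $\|\hat\xi\|^2=\|\xi\|^2+O_P(e_n+\sqrt{e_n\sigma_n})$.
\end{itemize}
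\end{lemma}

\begin{proof}
It suffices to work on the event that $\sqrt n|b_i|$ and $\sqrt n\|R\|$ are bounded by a fixed constant.

(i) The quantity $\Pi(s,v)/s^2$ is the integral of a product of four block transforms. By \eqref{hyper}, Minkowski's inequality and Lemma~\ref{lA}, the $L^8$ norm of $(\int|J_s|^4)^{1/4}$ is $O(m_2^{1/4})$. The same holds for $g_i(B)X_t$, and the transforms of $R$ are bounded by $\|R\|$. By H\"older's inequality, passing from $X$ to $\hat X$ changes $\Pi$ by $O(n^{-1/2}s^2m_2)$ in $L^2$. This is within the error of Lemma~\ref{lB}, so the bound of Theorem~\ref{t1} holds on our event, and (i) follows.

(ii) The change in $J_n(\omega)$ has $L^8$ norm $O(n^{-1/2}\{1+f_n(\omega)\}^{1/2})$. So on our event the moment bound in Lemma~\ref{lC} and \eqref{small} persist, up to constants, and the same proof applies.

(iii) Let $X^{(i)}=(g_i(B)X_t)_{t\le n}$. Since $\|\hat X-X\|$ and $\|X\|\|R\|$ are $O_P(1)$, we have, uniformly in $l$,
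\[
\hat U_l-U_l=2\sum_ib_iX^TA_lX^{(i)}+O_P(n^{-1/2}).
\]
The variance of $X^TA_lX^{(i)}$ is $O(\|M_l\|^2)=O(m_2)$. Twice its mean is $\sqrt{n-l}\sum_jg_{ij}(\gamma_{l-j}+\gamma_{l+j})$, which we denote by $\sqrt n\,y_{il}$. By Lemma~\ref{lA}(i), $\|y_i\|^2\lesssim m_2$. Hence
\[
\hat\xi=\xi+\sum_i\sqrt n\,b_i\,y_i+\varrho,\qquad\|\varrho\|^2=O_P(km_2/n).
\]
By \eqref{M}, $y_i^T\xi=O_P(\sqrt{\sigma_nm_2})$ and $\|\xi\|\|\varrho\|=O_P(km_2/\sqrt n)=O_P(e_n)$. Expanding the square proves (iii).
\end{proof}

\paragraph{Proof of Theorem~\ref{t2}.}
Given the data, $Z^T(\hat\bC-\bC)Z$ has second moment $\{\tr(\hat\bC-\bC)\}^2+2\|\hat\bC-\bC\|^2=O_P(e_n^2)$. By Chebyshev's inequality and Lemmas~\ref{lD} and~\ref{lF},
\begin{equation}\label{crude}
\hat q=\tr\bC+O_P(\sigma_n+e_n),\qquad\|\hat\xi\|^2=\tr\bC+O_P(\sigma_n+e_n).
\end{equation}
Under $H_0$ we have $Q=\|\hat\xi\|^2$. Every subsequence has a further subsequence of one of the following two kinds.

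\emph{Case 1: $\sigma_n=O(e_n)$.} Then $Q-\hat q=O_P(e_n)=O_P(\hat e_n)$. If $\lambda_n\to\infty$, the rejection probability tends to zero.

\emph{Case 2: $e_n/\sigma_n\to0$, and for each $i$ the $i$th largest eigenvalue of $\bC/\sigma_n$ (zero if $i>k$) tends to a limit $c_i$.} Then $(Z^T\bC Z-\tr\bC)/\sigma_n$ converges, with all its cumulants, to
\[
\zeta=\sum_{i\ge1}c_i(Z_i^2-1)+\Big\{2-2\sum_ic_i^2\Big\}^{1/2}Z_0 ,
\]
where the $Z_i$ are independent standard normal variables. The law of $\zeta$ is continuous and determined by its moments, and its support is an interval. By Lemmas~\ref{lD} and~\ref{lF}, $(\|\hat\xi\|^2-\tr\bC)/\sigma_n\to\zeta$ in law. The conditional law of $(Z^T\hat\bC Z-\tr\bC)/\sigma_n$ has the same limit in probability, so $(\hat q-\tr\bC)/\sigma_n$ tends to the $(1-\alpha)$-quantile of $\zeta$. Hence $P(Q>\hat q)\to\alpha$.

As the margin is non-negative, the two cases prove (a). For (b), note that $e_n\le2\sqrt{km_4/\nu_n}$, while $\sigma_n\ge(1-o(1))\sqrt k$ by Lemma~\ref{lE}. So only Case 2 occurs, and $\lambda_n\hat e_n=o_P(\sigma_n)$.\qed

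\paragraph{Proof of Theorem~\ref{t3}(a,b).}
Let $\mu=EU$, so that $\|\mu\|^2=D_n$ and $Q=D_n+2\mu^T\hat\xi+\|\hat\xi\|^2$. By \eqref{M} and Lemma~\ref{lF}(iii),
\[
(\mu^T\hat\xi)^2=O_P\{D_n(\|\bC\|_\op+m_2)\}.
\]
With \eqref{crude} and Lemma~\ref{lF}(ii), this gives (a). In (b), Lemma~\ref{lE} gives $\|\bC\|_\op=O(1)$ and $\sigma_n\asymp\sqrt k$. The limits of $\|\hat\xi\|^2$ and $\hat q$ in Case 2 did not use $H_0$, and they now hold with $\zeta\sim\mathcal N(0,2)$. The margin is $o_P(\sigma_n)$ and the cross term is $O_P(\sqrt{D_n})$, which gives the formula.\qed

\paragraph{Residuals of mSARMA models.}
The map $\beta\mapsto h_\beta/h_{\beta_*}$ has a power series $\sum_a(\beta-\beta_*)^ag_a$, over multi-indices $a$, in which $g_a$ has $\ell^1$ norm at most $c^{|a|}$. The constant does not depend on the periods, because replacing $B$ by $B^S$ preserves $\ell^1$ norms. The linear terms are those of Assumption~\ref{a2}. Since $E\|(g_a(B)X_t)_{t\le n}\|\le c^{|a|}\sqrt n$, the higher terms have total norm $O_P(\|\hat\beta-\beta_*\|^2\sqrt n)=O_P(n^{-1/2})$. Near $\beta_*$, the coefficients of $h_\beta$ are dominated by one sequence whose sum beyond lag $S_{n_s}\log^2n$ is $O(\exp\{-c'\log^2n\})$. So the effect of zero starting values can also be included in $R$.

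\paragraph{Independent innovations.}
Cumulants of order above eight were used only for \eqref{small} and for the limit of $W_n/\sigma_n$ in Case 2. Let the $\varepsilon_t$ be i.i.d.\ with bounded eighth moment. Truncate them at a fixed level and restandardize, obtaining $\varepsilon_t'$ that satisfy Assumption~\ref{a1}, with $\|\varepsilon_0-\varepsilon_0'\|_{L^2}$ as small as desired. A standardized linear form changes by this amount in $L^2$. By (I), deleting the entries of $\cA$ with repeated indices changes $W_n$ by $o(\sigma_n)$ in $L^2$. What remains is a multilinear form, which changes by $O(\sigma_n\|\varepsilon_0-\varepsilon_0'\|_{L^2})$. Both limits therefore carry over.

\section*{Appendix B}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

Let $\mathcal L_D$ be the density of $\mathcal N(0,\mathbf I+D)$ with respect to $\mathcal N(0,\mathbf I)$. If $\|D\|_\op,\|D'\|_\op\le1/2$, a Gaussian integral and the series of the logarithm give
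\begin{equation}\label{det}
E\,\mathcal L_D\mathcal L_{D'}=\det(\mathbf I-DD')^{-1/2}\le\exp\big\{\tfrac12\tr DD'+\|D\|_{(4)}^2\|D'\|_{(4)}^2\big\}.
\end{equation}
We also use the Khintchine and Salem--Zygmund inequalities. If $g=\sum_{h<n}\pm a_h\cos h\omega$ has independent signs, then
\begin{equation}\label{signs}
E\int g^4\le3\|a\|^4,\qquad \sup|g|=O_P(\|a\|\sqrt{\log n}).
\end{equation}

\paragraph{Proof of Theorem~\ref{t3}(c).}
Here $\Sigma$, $\bC$, $\sigma_n\asymp\sqrt k$ and $E_0$ refer to $f_0$. For $y\in\mathbb R^L$ put
\[
g_y=\sum_ly_l(n-l)^{-1/2}\cos l\omega,\qquad D_y=2\Toep(f_0^2g_y),
\]
and note that $A_y=\Toep(g_y)$.

\emph{Step 1 (a Toeplitz approximation).} Uniformly in $y$,
\begin{equation}\label{approx}
\|D_y-2\Sigma A_y\Sigma\|=o(\|y\|).
\end{equation}
If $f_0$ is a trigonometric polynomial, the two matrices agree outside a bounded number of rows and columns, each of norm $O(\|y\|/\sqrt n)$. Both matrices are locally Lipschitz in $f_0$ for the uniform norm, with constant $O(\|y\|)$, so \eqref{approx} follows by approximation.

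Define $\bC'$ and $\bC''$ by $(\bC'y)_l=\tr(A_lD_y)$ and $y^T\bC''y'=\frac12\tr(\Sigma^{-1}D_y\Sigma^{-1}D_{y'})$. By \eqref{approx}, both differ from $\bC$ by $o(1)$ in operator norm. In particular $\|\bC'\|\sim\|\bC''\|\sim\sigma_n$.

\emph{Step 2 (the mixture).} Let $y$ have independent entries $\pm\tau$, with $\tau^2=\sqrt2\Delta/\sigma_n$, and consider the Gaussian process with density $f_0+2f_0^2g_y$. Its covariance matrix is $\Sigma+D_y$. By \eqref{signs}, $\sup|g_y|=o_P(1)$ and $n\int g_y^4=O_P(k/n)=o_P(1)$.

The mean of $U$ is $\bC'y$. The variable $\|\bC'y\|^2$ has mean $\tau^2\|\bC'\|^2\sim\sqrt2\Delta\sigma_n$ and bounded variance. The matrix $\bC$ changes by $o_P(1)$ in operator norm, and its trace changes by
\[
4\tr\Big(D_y\sum_lA_l\Sigma A_l\Big)+2\sum_l\tr(A_lD_y)^2=O_P(\tau k/\sqrt n)+O(\tau^2k^2/n)=o_P(\sqrt k).
\]
For the first term we used that it is linear in $y$ and that $\|\sum_lA_l\Sigma A_l\|=O(k/\sqrt n)$.

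Condition $y$ on an event, of probability tending to one, on which all these estimates hold uniformly. On that event the density is positive and tends uniformly to $f_0$, and $\Delta_n\to\Delta$. By the proof of part (b), $N_n=(Q-\tr\bC)/(\sqrt2\sigma_n)$ tends to $\mathcal N(0,1)$ under $f_0$ and to $\mathcal N(\Delta,1)$ under the mixture.

\emph{Step 3 (the likelihood ratio).} Let $\mathcal L$ be the likelihood ratio of the mixture. Apply \eqref{det} to the matrices $\Sigma^{-1/2}D_y\Sigma^{-1/2}$, whose norms $\|\cdot\|_{(4)}$ tend to zero by Lemma~\ref{lA}(ii). Since $\cosh x\le\exp(x^2/2)$, signs may be replaced by normal variables, and
\[
E_0\mathcal L^2\le(1+o(1))\,E\exp(y^T\bC''y')\le(1+o(1))\det(\mathbf I-\tau^4\bC''^2)^{-1/2}\to\exp(\Delta^2).
\]
Let $\ell(x)=\exp(\Delta x-\Delta^2/2)$ and $u=\min(\ell,a)$ for a constant $a$. As $E\ell(Z_0)^2=\exp(\Delta^2)$, the two limits of $N_n$ give
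\[
\limsup E_0\{\mathcal L-u(N_n)\}^2\le E\{\ell(Z_0)-u(Z_0)\}^2,
\]
and the right side tends to zero as $a\to\infty$. With $c=\ell(z_\alpha)$, any test $\varphi_n$ as in the statement therefore satisfies
\[
E_0\varphi_n\mathcal L\le cE_0\varphi_n+E_0(\mathcal L-c)_+\le c\alpha+E(\ell(Z_0)-c)_++o(1)=F(\Delta-z_\alpha)+o(1).
\]
At some member of the mixture, the power is at most this average.\qed

\paragraph{Proof of Theorem~\ref{t4}.}
Under Gaussian white noise, $\bC=\mathbf I_k$ and $Q_{LB}=Q+O_P(k/\sqrt n)$. If $\nu_n\to\infty$, Case 2 in the proof of Theorem~\ref{t2} shows that $(Q-k)/\sqrt{2k}$ is asymptotically standard normal. It also shows that both critical values are $k+z_\alpha\sqrt{2k}+o_P(\sqrt k)$. So \eqref{test} is equivalent to G-LB, and it is uniformly valid by Theorem~\ref{t2}(a).

If $\nu_n\not\to\infty$, then along a subsequence either $k$ is bounded or $k\ge cn$ with $c>0$. In each case we construct a mixture of null processes, contiguous to Gaussian white noise, under which G-LB rejects with probability eventually above $(1+\alpha)/2$. By contiguity an equivalent test has the same limiting behaviour, so it is not uniformly valid.

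\emph{Bounded $k$.} Choose $l\in L$ and $b>0$. Let $Z_t$ be i.i.d.\ standard normal, and let $a_t$ be an independent centred stationary Gaussian process with autocovariances $b^2n^{-2}\Lambda_n(h)$. Put
\[
X_t=Z_t+a_tZ_{t-l}.
\]
This process is uncorrelated. Its cumulants are sums over connected Gaussian pairings, and the autocovariances of $a_t$ sum to $b^2$. Summing along a spanning tree of each pairing shows that $X_t/\sqrt{\gamma_0}$ satisfies the cumulant condition, with $K_r$ depending only on $r$ and $b$.

Given $(a_t)$, the sample is $\mathcal N(0,\mathbf I+D)$ with $\|D\|^2\le\sum_{t\le n}(2a_t^2+a_t^4)=O_P(1)$ and $\|D\|_\op=o_P(1)$. Contiguity follows from \eqref{det}. The conditional variance of $U_l$ is at most $1+o_P(1)$. Its conditional mean, $(n-l)^{-1/2}\sum_{l<t\le n}a_t$, is centred normal with variance at least $\delta b^2/2$. The critical value of G-LB is bounded and $\hat\gamma_0\to1$ in probability, so a large $b$ gives the claim.

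\emph{The case $k\ge cn$.} Let $\mathcal H=\{1,\dots,n-1\}\setminus L$ and $a=bn^{-3/4}$. Consider the Gaussian process with density $1+g$, where $g=2a\sum_{h\in\mathcal H}\epsilon_h\cos h\omega$ has independent signs $\epsilon_h$. It satisfies $H_0$. Condition on the event that $\sup|g|\le1/2$ and $n\int g^4\le200b^4$, which by \eqref{signs} eventually has probability at least $1/2$.

For $D=\Toep(g)$ and an independent copy $D'$, we have $\frac12\tr DD'=a^2\sum_{h\in\mathcal H}(n-h)\epsilon_h\epsilon'_h$. By \eqref{det} and Lemma~\ref{lA}(ii), the likelihood ratio of the mixture has second moment at most $4\exp(200b^4+a^4n^3/2)$. This is bounded, so the mixture is contiguous.

Next apply \eqref{trace} with $f^*=1+g$. As $\int g^2=O(n^{-1/2})$,
\[
\tr\bC\ge k+\frac{2a^2}{n}\sum_{l\in L}\sum_{h\in\mathcal H}(n-l-h)_+-o(\sqrt n).
\]
The double sum is at least $c'n^3$, with $c'>0$ depending only on $c$ and $\delta$. Indeed, if $L$ contains half of the integers in $[1,\delta n/4]$, pair these with the $h$ in $((1-\delta)n,(1-\delta/2)n]$. Otherwise $\mathcal H$ contains half of them, and we pair these with all $l\in L$. Thus $\tr\bC\ge k+(2c'b^2-o(1))\sqrt n$.

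The density is at most $3/2$. By Lemmas~\ref{lD} and~\ref{lE}, and since $\hat\gamma_0=1+O_P(n^{-1/2})$, we get $Q_{LB}=\tr\bC+O_P(\sqrt n)$, with asymptotic bounds that do not depend on $b$. The same estimate with $b=0$ shows that the critical value of G-LB is $k+O(\sqrt n)$. A large $b$ gives the claim.\qed

\end{document}
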